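# ATTAINING THE COLUMN GENERATION BOUND FOR BIN PACKING WITH A COLOR CONSTRAINT CAN REQUIRE QUADRATIC CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** In bin packing with a color constraint, every item is a set of colors, and the items of a bin may use at most $b$ colors together. Let $LP_b$ be the column generation lower bound. We ask how close a packing can come to this bound if it may use bins of a larger capacity $B$. For large $b$ and $b\le B\le b^2$, the worst-case ratio is $\Theta(b^2/B)$. Capacity $b^2$ always allows a packing into $\lceil LP_b\rceil$ bins. For large $b$, capacity $b^2/43$ does not, even on regular instances. Enlarged bins help much more when the bound is small. For a fixed $\alpha>1$ and a sufficiently large fixed $L$, instances with $LP_b\le L$ need $\exp((\ln b)^{1/2+o(1)})$ bins of capacity $\alpha b$ in the worst case, against $\Theta(b)$ bins of capacity $b$.

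**Keywords:** Bin Packing, Column Generation, Integrality Gap, Resource Augmentation, Regular Instances.

**MSC:** 90C27, 90C10, 05C65.

## 1. INTRODUCTION

For the classical bin packing problem, the column generation bound is easy to attain with larger bins. If we close a bin as soon as its load reaches the capacity, then no load exceeds twice the capacity, and the number of bins is at most the rounded-up bound. In this paper we consider the same question for bin packing with a color constraint (BPC). Here an item has a set of colors instead of a weight, and the capacity $b$ restricts the number of different colors in a bin.

The problem is also known as job grouping [3] and set-union bin packing [15]. It appears in package printing [12] and in the placement of virtual machines with shared memory [14]. Column generation is a standard tool for it. Kochetov and Kondakov [6] used it in a matheuristic, and the lower bound matched the optimum on all 100 random instances of their main experiment. They asked whether the optimum can exceed the bound by more than one. As candidates for difficult instances they proposed the *regular* ones, in which all items have equally many colors and all colors belong to equally many items.

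For classical bin packing, unbounded additive gaps were announced only recently [9]. For BPC, a folklore set covering example gives a ratio of order $b$, and this order is optimal by a theorem of Lovász [7]. But the example is fragile: with one more color per bin, all its items fit into a single bin. One may hope that every large gap disappears when the bins are enlarged by a constant factor. There is a result of this kind for Hamming balls. Alon, Hanneke, Moran, and Waknine [1] round a fractional cover of weight $L$ to $O(\varepsilon^{-2}L\log(eL))$ balls whose radius is larger by a factor $1+\varepsilon$, in any dimension. We know of no earlier tight bounds for BPC with enlarged bins.

We show that this hope fails for BPC. For every large $b$ we construct a regular instance on which any packing with capacity $B$, $b\le B\le b^2$, exceeds the rounded-up bound by a factor greater than $b^2/(43B)$. Greedy rounding followed by arbitrary merging of bins achieves the factor $3b^2/B$. Thus no rounding method can improve on this simple one by more than a constant factor in the worst case.

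We also study instances whose bound is at most $L$. Fix $\alpha>1$, let $b$ be large, and let $L_0(\alpha)\le L\le b$. The worst-case number of bins of capacity $\alpha b$ then lies between
$$\exp\Big(\Omega\big(\sqrt{\ln L\,\ln b/\ln\ln b}\big)\Big)\quad\text{and}\quad \exp\Big(O\big(\sqrt{\ln L\,\ln b}\big)\Big).$$
In particular, the dimension-free rounding of [1] has no analogue for BPC.

Our main construction glues copies of the folklore example along a finite group without short cycles of cosets. Such groups are due to Otto [10, 11]. The upper bound for small $L$ borrows the idea of fingerprints and containers [2, 13]. The lower bound for small $L$ uses concentration of measure, as did the integrality gap of Feige and Schechtman [4].

Section 2 gives the model and the general upper bound. Section 3 constructs the groups, and Section 4 the regular instances. Section 5 treats instances with a small lower bound. Section 6 lists open questions.

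## 2. MATHEMATICAL MODEL

We use the following notation:

$I$ is the nonempty set of items;

$J$ is the set of colors, and $m=|J|$;

$K_i\subseteq J$ is the color set of item $i$, with $1\le |K_i|\le b$.

We may assume that the sets $K_i$ are distinct and that every color is used. We identify an item with its color set, and a bin with the set $F$ of colors available in it. A *packing* is a family of bins such that every item is a subset of one of them. Let $OPT_B$ be the least number of bins in a packing whose bins have at most $B$ colors each. The column generation bound of [6] is
$$LP_b=\min\Big\{\sum_{|F|\le b}y_F\ :\ \sum_{F\supseteq K_i,\ |F|\le b}y_F\ge1,\ i\in I,\quad y_F\ge 0\Big\}.\tag{1}$$
Note that $LP_b\le L$ if and only if there is a random set $X$ of at most $b$ colors with
$$\Pr(K_i\subseteq X)\ge 1/L,\qquad i\in I.\tag{2}$$

In the folklore example, $m=b+1$ is even and the items are all sets of $m/2$ colors. Removing one random color from $J$ shows that $LP_b\le2$. Given at most $m/2$ bins, we can choose a missing color for each of them, and some item contains all the chosen colors. Hence $OPT_b>m/2$, while $OPT_{b+1}=1$.

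**Proposition 1.** *For $b\le B\le b^2$, every instance satisfies $OPT_B\le (3b^2/B)\,LP_b$. Moreover, $OPT_{b^2}\le\lceil LP_b\rceil$.*

*Proof.* For a set covering instance with sets of size at most $d$, the greedy cover is at most $\sum_{j\le d}1/j$ times the fractional optimum [7]. A bin contains at most $d=2^b-1$ items, and for this $d$ the sum is at most $b$. So $OPT_b\le b\,LP_b$. Merging bins in groups of $\lfloor B/b\rfloor$ gives
$$OPT_B\le\big\lceil b\,LP_b/\lfloor B/b\rfloor\big\rceil .$$
Both claims follow, since $\lfloor B/b\rfloor\ge B/(2b)$ and $b^2LP_b/B\ge1$. □

## 3. FINITE GROUPS WITH TREE-LIKE COSETS

Let a group $G$ have generators $s_e$, $e\in E$. For $A\subseteq E$, let $G_A$ be the subgroup generated by $s_e$, $e\in A$. By a *coset* we mean a set $gG_A$ with $g\in G$ and $A\subseteq E$.

Otto [10, 11] constructs groups without short coset cycles for generators of order two. We need other orders and also retractions, so we adapt his argument with amalgamation chains and give the full proof.

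**Lemma 2.** *Let $E$ be a finite set with $|E|\ge2$, and let $R\ge3$ and $r_e\ge2$, $e\in E$, be integers. There is a finite group $G$, generated by elements $s_e$ of order $r_e$, with the following properties.*

*(a) For each $A\subseteq E$ there is a homomorphism $G\to G_A$ that fixes $s_e$ for $e\in A$ and sends the other generators to $1$. Moreover, $G_A\cap G_{A'}=G_{A\cap A'}$ for all $A,A'\subseteq E$.*

*(b) Any family of at most $R$ cosets, with repetitions allowed, can be ordered so that each member $C$ contains a point lying in every later member that meets $C$.*

*Proof.* Let $\Phi_A$ be the free product of the cyclic groups $\langle s_e\rangle$ of orders $r_e$, $e\in A$. For $A'\subseteq A$ we have the inclusion $\Phi_{A'}\to\Phi_A$ and the retraction $\Phi_A\to\Phi_{A'}$ that deletes the other generators. By induction on $|A|$ we define finite quotients $G_A$ of $\Phi_A$ such that these maps induce homomorphisms
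$$G_{A'}\to G_A\to G_{A'}.\tag{3}$$
The composition is the identity, so $G_{A'}$ is a subgroup and a retract of $G_A$. This gives the intersection rule $G_{A'}\cap G_{A''}=G_{A'\cap A''}$ inside $G_A$. Indeed, the retraction onto $G_{A'}$ fixes $G_{A'}$ and maps $G_{A''}$ into $G_{A'\cap A''}$.

*Step 1: definition.* For $|A|\le1$ put $G_A=\Phi_A$. Let $|A|\ge2$. Choose proper subsets $A_1,\dots,A_q$ of $A$, where $1\le q\le R$, and elements $h_t\in G_{A_t}$ such that
$$G_{A_{t-1}\cap A_t}\cap h_tG_{A_t\cap A_{t+1}}=\emptyset\quad\text{in }G_{A_t},\qquad 1<t<q.\tag{4}$$
Take disjoint copies $W_t$ of the groups $G_{A_t}$. For $t<q$ and $u\in G_{A_t\cap A_{t+1}}$, identify $h_tu\in W_t$ with $u\in W_{t+1}$. We call the resulting set a *chain over $A$*. By (4), only consecutive copies meet.

Let $s_e$ act by right multiplication on every $W_t$ with $e\in A_t$, and fix all remaining points. These rules agree on identified points, so $\Phi_A$ acts on the chain. There are finitely many chains over $A$. Let $G_A$ be the permutation group induced by $\Phi_A$ on their disjoint union.

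*Step 2: proof of (3).* Let $A'$ be a proper subset of $A$. The chain with $q=1$ and $A_1=A'$ shows that the second map in (3) is well defined. For the first map, let $w\in\Phi_{A'}$ be trivial in $G_{A'}$. We must show that $w$ acts trivially on every chain over $A$. This is clear if $|A'|\le1$, so assume $|A'|\ge2$.

Call the left cosets of $G_{A_t\cap A'}$ in $W_t$ *cells*. By the intersection rule in $G_{A_t}$, a cell of $W_t$ either misses $W_{t+1}$ or meets it in a single coset of $G_{A_t\cap A_{t+1}\cap A'}$. This coset lies in one cell of $W_{t+1}$. The same holds with $W_{t-1}$ in place of $W_{t+1}$. Hence an orbit $Y$ of $\Phi_{A'}$ is a union of consecutively overlapping cells $Y_t\subseteq W_t$, one for each $t$ in an interval.

If $A'\subseteq A_t$ for some $t$ in this interval, then $Y_t$ is invariant. So $Y=Y_t$ is a copy of $G_{A'}$ with right multiplication. Otherwise, $Y$ is isomorphic to a chain over $A'$ with the proper subsets $A_t\cap A'$. To see this, take any base point in the first cell and a base point in $Y_{t-1}\cap Y_t$ for each later cell. Condition (4) is inherited. In both cases $w$ acts trivially on $Y$.

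This proves (3), and $G=G_E$ satisfies (a).

*Step 3: proof of (b).* We claim that there are no cosets $C_1,\dots,C_q$ with $3\le q\le R$ such that, with indices modulo $q$,
$$C_{t-1}\cap C_t\ne\emptyset,\qquad C_{t-1}\cap C_t\cap C_{t+1}=\emptyset\qquad\text{for all }t.\tag{5}$$
Suppose they exist. Choose $g_t\in C_{t-1}\cap C_t$, write $C_t=g_tG_{A_t}$, and put $h_t=g_t^{-1}g_{t+1}\in G_{A_t}$. No $A_t$ equals $E$, since $C_t$ misses the nonempty set $C_{t+1}\cap C_{t+2}$. Condition (5) implies (4), so we obtain a chain over $E$. The product $h_1\cdots h_q$ moves the point $1\in W_1$ into $W_q$, which is disjoint from $W_1$. But this product equals $1$ in $G$, a contradiction.

The case $q=3$ shows that three pairwise intersecting cosets have a common point. A nonempty intersection of two cosets is a coset by (a). So, by induction, any finite family of pairwise intersecting cosets has a common point.

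The cases $q\ge4$ show that the intersection graph of at most $R$ cosets has no induced cycle of length at least four. Such a graph has an ordering in which the later neighbors of each vertex form a clique [5]. This ordering satisfies (b). □

## 4. DIFFICULT REGULAR INSTANCES

Our instance consists of *blocks* of colors, each carrying a version of the folklore example. A bin of the fractional solution misses just one color from each of very many blocks. The group ensures that an enlarged bin can complete only a few blocks, and that the number of blocks it can serve grows only linearly with its capacity.

Throughout this section $b$ is large, $o(1)$ refers to $b\to\infty$, and
$$r=\lfloor b/4\rfloor,\qquad k=\lfloor 3r/4\rfloor,\qquad \lambda=\lceil r/4+r^{2/3}\rceil .$$

**Positions.** A *position* is a pair $p=(j,a)\in\mathbb Z_r\times\mathbb Z_4$, and $j$ is its *row*. A *transversal* contains one position from each row. Choose $r^5$ transversals independently and uniformly at random, and take the four cyclic shifts of each in the second coordinate. This gives transversals $P_e$, $e\in E$, with $|E|=4r^5$. For every position $p$, the set $A_p=\{e: p\in P_e\}$ has exactly $r^5$ elements.

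Different shifts of one transversal are disjoint. For any other pair, the size of the intersection is binomial with parameters $r$ and $1/4$. By Hoeffding's inequality, it exceeds $\lambda$ with probability at most $\exp(-2r^{1/3})$. So we can fix a choice with $|P_e\cap P_f|\le\lambda$ for all $e\ne f$.

**The group.** Take $G$ from Lemma 2 with this set $E$, all orders equal to $r$, and $R=b^2$. By (a), there are homomorphisms $x_e:G\to\mathbb Z_r$ with $x_e(s_e)=1$ and $x_e(s_f)=0$ for $f\ne e$. In particular, $|G|\ge r^{|E|}$. If $Z\subseteq P_e$ and $|Z|>\lambda$, then no other transversal contains $Z$. Hence (a) gives
$$\bigcap_{p\in Z}gG_{A_p}=g\langle s_e\rangle .\tag{6}$$

**Colors and items.** A color is a triple $(p,C,U)$, where $p$ is a position, $C$ is a left coset of $G_{A_p}$, and $U\subseteq A_p$. For $g\in G$ put
$$U_p(g)=\{e\in A_p:\ x_e(g)\text{ is the row of }p\},$$
$$X(g)=\big\{(p,\ gG_{A_p},\ U_p(g)):\ p\in\mathbb Z_r\times\mathbb Z_4\big\}.$$
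For $e\in E$ and a coset $\ell=g\langle s_e\rangle$, define the block
$$N(e,\ell)=\big\{(p,\ gG_{A_p},\ U_p(g)\setminus\{e\}):\ p\in P_e\big\}.$$
It does not depend on the choice of $g\in\ell$. Indeed, $s_e\in G_{A_p}$ for $p\in P_e$, and multiplication by $s_e$ changes no $x_f$ with $f\ne e$.

There are $|E||G|/r=4r^4|G|$ blocks, each with $r$ colors. The items are all $k$-element subsets of blocks, and unused colors are discarded. We call this instance $\mathcal I_b$.

We say that a set $F$ of colors *touches* a block if it contains at least $k$ of its colors.

**Lemma 3.** *A set $F$ of at most $b^2$ colors touches at most $r^5|F|/(k-\lambda)$ blocks and contains at most $|F|^2$ blocks.*

*Proof.* Apply Lemma 2(b) to the cosets of the colors of $F$. We obtain an ordering of $F$ and a point $g(c)\in G$ for each $c\in F$.

Let $F$ touch $N=N(e,\ell)$, and let $c$ be one of the first $k-\lambda$ colors of $F\cap N$. At least $\lambda$ colors of $F\cap N$ come after $c$. Their cosets meet the coset of $c$, since all these cosets contain $\ell$. So $g(c)$ lies in the cosets of at least $\lambda+1$ colors of $N$. By (6), $g(c)\in\ell$, that is,
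$$N=N\big(e,\ g(c)\langle s_e\rangle\big).\tag{7}$$
Charge $N$ to each of these $k-\lambda$ colors. A block charged to a color $c$ with position $p$ has $e\in A_p$, and by (7) it is determined by $c$ and $e$. So each color is charged at most $r^5$ times. This proves the first claim.

By (7), every block contained in $F$ has the form $N(e,g\langle s_e\rangle)$, where $g$ is one of the at most $|F|$ points $g(c)$. Fix $g$, and let $p$ be the position of $P_e$ in row $x_e(g)$. Then $e\in U_p(g)$, and $F$ contains the color $(p,gG_{A_p},U_p(g)\setminus\{e\})$. For fixed $g$, this color determines $e$. Hence each $g$ accounts for at most $|F|$ blocks. □

**Lemma 4.** *The instance $\mathcal I_b$ has $LP_b\le(16+o(1))|G|/b$. Every packing $\mathcal F$ of $\mathcal I_b$ with capacity $b^2$ satisfies*
$$\sum_{F\in\mathcal F}|F|\ge\Big(\frac38-o(1)\Big)\,b\,|G| .$$

*Proof.* Each set $X(g)$ has at most $4r\le b$ colors. For $g\in\ell$, it contains all colors of $N(e,\ell)$ except the one in row $x_e(g)$. As $g$ runs over $\ell$, the value $x_e(g)$ runs over all $r$ rows. So every item lies in $X(g)$ for at least $r-k$ elements $g$. Giving each $X(g)$ the weight $1/(r-k)$ proves the first claim.

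Now consider a packing $\mathcal F$. Every block $N$ is contained in some bin or touched by at least $k+1$ bins. Otherwise, choose a missing color of $N$ for each bin that touches $N$, and extend the chosen colors to a $k$-subset of $N$. This item lies in no bin.

Let each bin pay $1$ to every block it touches, and $k$ more to every block it contains. Every block receives at least $k+1$. By Lemma 3,
$$(k+1)\cdot4r^4|G|\le\Big(\frac{r^5}{k-\lambda}+kb^2\Big)\sum_{F\in\mathcal F}|F| .$$
The left side is $(3+o(1))r^5|G|$, and the factor in parentheses is $(2+o(1))r^4$. The second claim follows, since $r=(1/4+o(1))b$. □

**Theorem 5.** *For every sufficiently large $b$ there is a regular instance, with pairwise distinct items, such that*
$$OPT_B>\frac{b^2}{43B}\,\lceil LP_b\rceil\qquad\text{for all }b\le B\le b^2 .$$

*Proof.* All items of $\mathcal I_b$ have $k$ colors. We equalize the numbers of items per color by gluing copies of $\mathcal I_b$.

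Let color $c$ belong to $d_c$ items, and put $d=2\prod_c d_c$. Apply Lemma 2 again with $R=b^2$, now with one generator $\sigma_c$ of order $d/d_c$ for each color $c$. Call the resulting group $H$. The new colors are the pairs $(c,h\langle\sigma_c\rangle)$, $h\in H$. For each item $K$ of $\mathcal I_b$ and each $h\in H$, create the item
$$\{(c,h\langle\sigma_c\rangle):c\in K\}.$$
By Lemma 2(a),
$$h\langle\sigma_c\rangle\cap h\langle\sigma_{c'}\rangle=\{h\}\qquad\text{for }c\ne c',\tag{8}$$
so the new items are distinct. Each has $k$ colors, and each new color belongs to $d_c\cdot d/d_c=d$ items. Thus the new instance is regular. It is a union of $|H|$ copies of $\mathcal I_b$, and $|G|/b\to\infty$. Hence Lemma 4 gives
$$\lceil LP_b\rceil\le(16+o(1))\,|G||H|/b .\tag{9}$$

Consider a packing of the new instance with capacity $B\le b^2$. For a bin $F$ and $h\in H$, put $F_h=\{c:(c,h\langle\sigma_c\rangle)\in F\}$. Apply Lemma 2(b) to the cosets of the colors of $F$. Among the colors of $F$ whose cosets contain $h$, all but the last are assigned the point $h$, by (8). Therefore
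$$|F|\ge\sum_{h:\,|F_h|\ge k}(|F_h|-1)\ge\Big(1-\frac1k\Big)\sum_{h:\,|F_h|\ge k}|F_h| .$$
For each fixed $h$, the sets $F_h$ with at least $k$ colors form a packing of $\mathcal I_b$ with capacity $b^2$. Summing over the bins of an optimal packing and using Lemma 4, we get
$$B\cdot OPT_B\ge\Big(\frac38-o(1)\Big)\,b\,|G||H| .$$
Together with (9), this gives $OPT_B/\lceil LP_b\rceil\ge(3/128-o(1))\,b^2/B$, uniformly in $B$. Finally, $3/128>1/43$. □

**Corollary 6.** *Let $b$ be sufficiently large. For $b\le B\le b^2$, the supremum of $OPT_B/LP_b$ lies between $b^2/(43B)$ and $3b^2/B$. The least capacity $B$ that always allows a packing into $\lceil LP_b\rceil$ bins satisfies $b^2/43<B\le b^2$. Both statements also hold for the class of regular instances.*

*Proof.* Combine Proposition 1 and Theorem 5. □

## 5. INSTANCES WITH A SMALL LOWER BOUND

In the folklore example, $LP_b\le2$ and the ratio is linear in $b$. We now show that no example with bounded $LP_b$ can keep a linear ratio when the bins grow by a constant factor.

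**Theorem 7.** *Let $a$ and $t$ be positive integers, and let $L\ge2$. Every instance with $LP_b\le L$ satisfies*
$$OPT_{(1+1/a)b}\le1+6(a+1)\,L^{(a+1)t}\,(4b)^{1/t}\,\ln L\,\ln(2bL).$$

*Proof.* Take a random set $X$ as in (2). Every color lies in $X$ with probability at least $1/L$, so $m\le bL$. Put
$$s=(a+1)t,\qquad \eta=\frac{(4b)^{-1/t}}{3(a+1)} .$$

For an item $K$, we build a *fingerprint* $S\subseteq K$. Start with $S=\emptyset$. While some $c\in K$ has $\Pr(c\notin X\mid S\subseteq X)>\eta$, add $c$ to $S$. Throughout the process,
$$1/L\le\Pr(S\subseteq X)\le(1-\eta)^{|S|},$$
so $|S|\le(\ln L)/\eta$. At the end, $K$ lies in the *container*
$$S^*=\{c\in J:\ \Pr(c\notin X\mid S\subseteq X)\le\eta\}.$$
Since $|X|\le b$, we have $|S^*|\le b/(1-\eta)\le2b$. A container is determined by its fingerprint. So the number of containers is at most $M=(2bL)^{(\ln L)/\eta}$.

Draw independent copies $X_1,\dots,X_s$ of $X$. Let $Y$ consist of the colors that are missing from fewer than $t$ of them. Then $|Y|\le sb/(s-t)=(1+1/a)b$.

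Fix a fingerprint $S$. With probability at least $L^{-s}$, all the copies contain $S$. Conditioned on this event, the copies are still independent, and a given color of $S^*$ is outside $Y$ with probability at most
$$\binom st\eta^t\le\big(3(a+1)\eta\big)^t=\frac1{4b}.$$
Hence $\Pr(S^*\subseteq Y)\ge L^{-s}/2$. Take $\lfloor2L^s\ln M\rfloor+1$ independent copies of $Y$. By the union bound, with positive probability every container lies in one of them. These copies form the required packing. □

For the lower bound we use Maurey's inequality [8]. For the standard Gaussian measure $\gamma$ on $\mathbb R^D$ and a Borel set $T$, it states that $\int\exp(\mathrm{dist}(x,T)^2/4)\,d\gamma(x)\le1/\gamma(T)$, where the distance is Euclidean. The normal distribution function, applied to each coordinate, is 1-Lipschitz and maps $\gamma$ to the uniform measure on the cube. So every Borel set $T\subseteq[0,1)^D$ of volume at least $1/2$ satisfies
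$$\mathrm{vol}\{x\in[0,1)^D:\ \mathrm{dist}(x,T)\ge u\}\le2\exp(-u^2/4),\qquad u>0.\tag{10}$$

**Theorem 8.** *For each $\alpha>1$ there are constants $c_0>0$ and $L_0\ge 2$ with the following property. For all sufficiently large $b$ and all $L\ge L_0$, some instance has $LP_b\le L$ and*
$$OPT_{\alpha b}\ge\exp\Big(c_0\sqrt{\ln L\,\ln b/\ln\ln b}\Big).$$

*Proof.* Put
$$a=\lceil4\alpha\rceil,\qquad L_0=16a^2,\qquad D=\Big\lfloor\frac{\ln b}{2\ln\ln b}\Big\rfloor,\qquad Q=aD .$$
Let $V=\{0,\dots,Q-1\}^D$. For large $b$ we have $|V|\le b$. Give each point of $V$ its own $\lfloor ab/|V|\rfloor$ colors. Then a set of $|V|/a$ points has at most $b$ colors. A bin of capacity $\alpha b$ holds all the colors of at most $2\alpha|V|/a\le|V|/2$ points.

Let $\xi_1,\dots,\xi_D$ be independent standard complex Gaussian variables. For a nonzero $w\in\mathbb C^D$, the sum $\sum_j\xi_jw_j$ has a uniform argument, independent of its modulus. Its modulus exceeds $\delta$ with probability $\exp(-\delta^2/\|w\|^2)$. Define
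$$\theta(v)=D^{-1/2}\big(\exp(2\pi\mathrm i\,v_j/Q)\big)_{j=1}^D,\qquad z(v)=\sum_j\xi_j\theta_j(v),$$
$$X=\{v\in V:\ z(v)\ne0,\ |\arg z(v)|<\pi/a\}.$$
Adding $Q/a$ modulo $Q$ to all coordinates of $v$ rotates $z(v)$ by the angle $2\pi/a$. So $|X|\le|V|/a$. The items are the color sets of all nonempty $K\subseteq V$ with $\Pr(K\subseteq X)\ge1/L$. By (2), $LP_b\le L$.

Let $q=OPT_{\alpha b}$ and $\kappa=\ln(4qL)$. Fix an optimal packing, and let $T_t$ be the set of points whose colors are not all in bin $t$. Then $|T_t|\ge|V|/2$. Represent a point $v$ by the small cube $(v+[0,1)^D)/Q$, and apply (10) with $u=2\sqrt\kappa$. Since $2q\exp(-\kappa)<1$, some $x\in[0,1)^D$ is at distance less than $2\sqrt\kappa$ from a cube of $T_t$ for every $t$.

Let $v^0$ be the point whose cube contains $x$. We obtain points $v^t\in T_t$, $1\le t\le q$, with
$$\|v^t-v^0\|/Q\le2\sqrt\kappa+\sqrt D/Q\le3\sqrt\kappa .$$
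It follows that $\|\theta(v^t)-\theta(v^0)\|\le6\pi\sqrt{\kappa/D}$.

Put $K=\{v^1,\dots,v^q\}$ and $\delta=6\pi\kappa/\sqrt D$. The probability that $|z(v^t)-z(v^0)|>\delta$ for some $t$ is at most $q\exp(-\kappa)=1/(4L)$. The event
$$|\arg z(v^0)|\le\frac{\pi}{2a},\qquad|z(v^0)|>a\delta$$
has probability $\exp(-a^2\delta^2)/(2a)$. On this event, the closed disk of radius $\delta$ around $z(v^0)$ lies in the sector that defines $X$, because $\arcsin(1/a)\le\pi/(2a)$. The set $K$ fits into no bin of the packing, so it is not an item. Therefore
$$\frac{\exp(-a^2\delta^2)}{2a}-\frac1{4L}\le\Pr(K\subseteq X)<\frac1L .$$
This gives $\exp(a^2\delta^2)>L/(4a)\ge\sqrt L$. Substituting the value of $\delta$ and using $6\sqrt2\,\pi<27$, we get
$$4qL\ge\exp\big(\sqrt{D\ln L}/(27a)\big).$$

To remove the factor $4L$, consider a second instance, with $\lfloor L\rfloor$ pairwise disjoint items of $b$ colors each. It has $LP_b\le L$ and needs $q'\ge L/(2\alpha)\ge2\sqrt L$ bins of capacity $\alpha b$. Hence $\max(q,q')^3\ge4qL$. So one of the two instances needs at least $\exp(\sqrt{D\ln L}/(81a))$ bins. □

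**Corollary 9.** *Fix $\alpha>1$, and let $f(b,L)$ be the largest value of $OPT_{\alpha b}$ over the instances with $LP_b\le L$. There are positive constants $c_0,c_1,L_0$ such that, for all sufficiently large $b$ and $L_0\le L\le b$,*
$$c_0\sqrt{\frac{\ln L\,\ln b}{\ln\ln b}}\le\ln f(b,L)\le c_1\sqrt{\ln L\,\ln b}.$$
*In particular, $f(b,L)=\exp((\ln b)^{1/2+o(1)})$ for each fixed $L\ge L_0$.*

*Proof.* The lower bound is Theorem 8. For the upper bound, apply Theorem 7 with $a=\lceil1/(\alpha-1)\rceil$ and $t=\lceil\sqrt{\ln b/\ln L}\,\rceil$. □

For comparison, with capacity $b$ and a fixed $L\ge2$, the worst case is $\Theta(b)$ bins, by Proposition 1 and the folklore example.

## 6. CONCLUSIONS

For large $b$ and all capacities $b\le B\le b^2$, we have determined the worst-case ratio between the optimum and the column generation bound up to a constant factor. The worst case is attained on regular instances, so this class is as bad for the bound as general instances are. For instances with a bounded relaxation value, enlarging the bins by a constant factor reduces the ratio from linear to subpolynomial in $b$, but in general not to a constant.

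Several questions remain. We have not closed the factor $\sqrt{\ln\ln b}$ in Corollary 9, nor found the best constant in Corollary 6. The groups of Lemma 2 are far too large for computational experiments, and it would be useful to have small instances with similar properties. Finally, our lower bounds concern the relaxation (1) and are not hardness results. We do not know whether a polynomial time algorithm can always pack the items into $o(b)\cdot OPT_b$ bins of capacity $2b$.
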